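\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Kn}{\mathcal{K}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\pop}{\mathrm{pop}}

\title{Less than a Single Pass with Few Random Bits:\\ Lower Bounds for Adaptive Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sum of $n$ convex $L$-smooth functions can be minimized to accuracy $\eps$ by reading $O(M)$ of them. Here $M=\kappa+\H D^2/\eps^2$ and $\kappa=LD^2/\eps$, where $D$ is the initial distance and $\H$ is the gradient variance at the optimum. We prove lower bounds on the randomness this takes. They hold for all dimension-free first-order algorithms, including those that use past gradients to decide which component to read next. With $\alpha\log_2 n$ random bits, $1\le\alpha<2$, the optimal number of components is $\Theta(\kappa M)$ once $n$ is polynomially large. With $K\le\alpha<K+1$ and $\H=O(L\eps)$, the optimal number that is independent of $n$ is $\Theta(\kappa^{1+1/(2^K-1)})$. For every $\H$ and for $n\to\infty$, we determine up to a constant factor how many bits are needed to read only $O(M)$ components. This number decreases as $\H$ grows, and it is $O(\log n)$ when $L$, $D$ and $\H>0$ are fixed.
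\end{abstract}

\section{Introduction}
Many learning problems ask for the minimum of an average of smooth convex functions,
\begin{equation}\label{eq:obj}
\min_{x\in\R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
With the stochastically controlled stochastic gradient (SCSG) method, Lei and Jordan \cite{LJ} showed that a moderately accurate solution has a cost that does not grow with $n$. The cost is governed by $\H(f)$, the variance of the component gradients at the optimum. Suppose that the components are $L$-smooth, that a minimizer lies within distance $D$, and that $\H(f)\le\H$. Put
\begin{equation}\label{eq:M}
\kappa=\frac{LD^2}{\eps},\qquad N=\frac{\H D^2}{\eps^2},\qquad M=\kappa+N.
\end{equation}
Then $\Theta(M)$ independent samples are necessary and sufficient for accuracy $\eps$ \cite{WS21}. In that sense the sublinear bound cannot be improved.

The bound rests on a second resource. A deterministic method has to read a constant fraction of the data, while SCSG draws a fresh random index for every component it reads, about $M\log n$ bits in all. An implementation that takes its indices from a pseudorandom generator has far fewer bits than that. This article asks what can still be guaranteed in the worst case with a short seed.

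The main difficulty is adaptive sampling. Lei and Jordan propose, as future work, to favor influential observations when a batch is formed. A method of this kind lets the data decide what is read next. It can discard a batch that looks misleading, and it can hash the gradients it has seen to obtain new indices. A random hard instance would give such a method all the randomness it lacks. An instance tailored to the method's samples would change those samples. We break this circle in two ways, one based on Brouwer's theorem and one on randomized pruning of a sparse tree.

We count the distinct components that are read and allow the dimension to be arbitrarily large. For $\kappa$ above an absolute constant and a seed of $\alpha\log_2n$ bits, we prove the following.
\begin{enumerate}
\item For $1\le\alpha<2$ and $n$ at least a polynomial in $M$, the optimal cost is $\Theta(\kappa M)$ for every $\H$. When $L$, $D$ and $\H>0$ are fixed this is $\Theta(\eps^{-3})$, against $\eps^{-2}$ for SCSG.
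\item For $K\le\alpha<K+1$ with $K\geq1$, and $\H=O(L\eps)$, the optimal cost that is independent of $n$ is $\Theta(\kappa^{1+1/(2^K-1)})$. The constants do not depend on $K$. The order of the cost thus drops only at whole multiples of $\log_2 n$ bits, through $\kappa^2,\kappa^{4/3},\kappa^{8/7},\dots$
\item As $n\to\infty$, the least $\alpha$ that permits the cost $O(M)$ is of order
\[
1+\log\Big(1+\frac{\log\kappa}{\log(2+2\H/(L\eps))}\Big).
\]
In the regime of item 1 it is bounded. The upper bound uses the subsampled anchor gradient of SCSG.
\end{enumerate}

Section \ref{sec:notation} sets up the model, reviews earlier work and gives an algorithm that draws one random index per stage. Section \ref{sec:ana} contains the main bounds. Section \ref{sec:H} treats the dependence on $\H(f)$, and Section \ref{sec:disc} lists what remains open. The proofs are in the Appendices.

\section{Notation, Assumptions and Algorithm}\label{sec:notation}
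Logarithms are in base two. We use $[n]=\{1,\dots,n\}$, $a\wedge b=\min\{a,b\}$ and $a\vee b=\max\{a,b\}$. For a multiset $\I$ of indices, $f_\I$ is the average of the $f_i$ over $\I$. The initial point is $0$. An instance of \eqref{eq:obj} is \emph{admissible} if it satisfies two assumptions.
\begin{enumerate}
\item[\textbf{A}1] Each $f_i$ is convex and $\nabla f_i$ is $L$-Lipschitz.
\item[\textbf{A}2] $f$ has a minimizer $x^*$ with $\|x^*\|\le D$ and $\H(f):=\frac1n\sum_i\|\nabla f_i(x^*)\|^2\le\H$.
\end{enumerate}
We write $f^*=f(x^*)$. Strong convexity is not assumed, and $\kappa$ always means the ratio in \eqref{eq:M}.

An \emph{$(r,T)$-algorithm} knows $n,d,L,D,\H$ and $\eps$. It draws a seed uniformly from a set of at most $2^r$ elements and is otherwise deterministic and Borel measurable. A query $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. Both $i$ and $x$ may depend arbitrarily on the seed and on all earlier answers, and so may the output $\hat x$. In every run the queries involve at most $T$ distinct indices. We call $T$ the \emph{communication cost}. The number of queries, or \emph{computation cost}, needs only to have a finite bound independent of $d$.

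The algorithm is \emph{$\eps$-accurate} if $\E f(\hat x)-f^*\le\eps$ on every admissible instance with $n$ components, in every dimension. A lower bound on communication is also a lower bound on computation.

\subsection{SCSG and Other Related Works}
SCSG replaces the full gradient of SVRG \cite{JZ} by a batch gradient. The gap between deterministic and fully randomized finite-sum methods is studied in \cite{AB,WS16}. Jin et al.\ \cite{JKSW} reuse sampled indices across subproblems. They do so by adding fresh noise to the iterates, which saves samples but does not give a short seed. For estimating an average from $T$ samples, about $\log(n/T)$ bits are necessary \cite{CEG}, and the neighbors of one random vertex of an expander form a good sample \cite{GW}. We know of no published lower bound for \eqref{eq:obj} that separates seeds longer than $\log n$ bits from unlimited randomness.

Several of our tools are borrowed. The idea that a high-dimensional iterate carries a trace of its sample, which unseen components can penalize, comes from \cite{Feldman,ACKL}. A related effect limits reproducibility \cite{Ahn}. We hide directions by a random rotation and a flat region of the loss, as in \cite{WS16}. The collision estimate in Lemma \ref{lem:brouwer} resembles the analysis of heavy queries in \cite{BM}, and the search problem behind it is a relative of the pseudo-deterministic search problem of \cite{GIPS}. Random thresholds are a standard way of making approximate comparisons agree \cite{SZ}. On the algorithmic side, shrinking proximal subproblems appear in \cite{FKT} and doubly exponential schedules in \cite{SJM}.

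\subsection{One Random Index per Stage}
For each $b\ge3$ we fix permutations $\pi_1,\dots,\pi_b$ of $[n]$ as in Lemma \ref{lem:sampler} below. An index $u$ then determines the batch $\I_b(u)=\{\pi_1(u),\dots,\pi_b(u)\}$. Algorithm \ref{alg} solves one proximal subproblem on each such batch. Table \ref{tab} collects the resulting upper bounds and the lower bounds.

\begin{algorithm}[h]
\caption{Proximal stages on expander batches}\label{alg}
\textbf{Inputs:} $K\ge1$. Set $x_0=0$, $\omega=(2\kappa)^{1/(2^K-1)}$ and $\delta_k^2=8^{-k}\omega^{1-2^k}D^2$.
\begin{algorithmic}[1]
\For{$k=1,2,\dots$ as long as $\delta_{k-1}^2>\eps/(2L)$}
\State $\lambda_k\gets2^{-k-1}\eps/\delta_{k-1}^2$, \quad $b_k\gets\lceil12288\cdot2^{-k}\omega M\rceil$
\State Draw $u\in[n]$ uniformly; \quad $\I\gets\I_{b_k}(u)$; \quad $z_0\gets x_{k-1}$
\For{$t=0,\dots,b_k-1$}
\State $\nu_t\gets\nabla f_\I(z_t)$ (Option 1), or $\nu_t\gets\nabla f_i(z_t)$ with $i$ uniform in $\I$ (Option 2)
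\State $z_{t+1}\gets z_t-\frac{2}{\lambda_kt+16L}\big(\nu_t+\lambda_k(z_t-x_{k-1})\big)$
\EndFor
\State $x_k\gets z_{b_k}$
\EndFor
\end{algorithmic}
\textbf{Output:} the last $x_k$.
\end{algorithm}

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Seed $\alpha\log n$ & Optimal cost & Conditions & Reference\\
\midrule
$\alpha<1$ & $\Omega(n^{1-\alpha})$ & & Proposition \ref{prop:base}\\
$1\le\alpha<2$ & $\Theta(\kappa M)$ & $n^{2-\alpha}\ge2^{16}(\kappa M)^3$ & Corollary \ref{cor:one}\\
$K\le\alpha<K+1$ & $\Theta(\kappa^{1+1/(2^K-1)})$ & $K\ge1$, $\H=O(L\eps)$, $n\to\infty$ & Corollary \ref{cor:stair}\\
$\alpha\ge2$ & $\Theta(M)$ & $n\ge M\ge\kappa^3$ & Corollary \ref{cor:few}\\
$\alpha\ge2\log\Lambda+5$ & $\Theta(M)$ & $n\ge M$ & Corollary \ref{cor:few}\\
\bottomrule
\end{tabular}
\caption{Communication cost for $\kappa\ge2^{27}$, with $\Lambda$ as in \eqref{eq:Lambda}. All lower bounds allow adaptive sampling. The upper bounds do not use it.}\label{tab}
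\end{table}

\section{Complexity Analysis}\label{sec:ana}
The analysis of SCSG uses its batches through a variance bound \cite[Lemma 3.1]{LJ}. A single random index gives the same bound up to a factor of four.

\begin{lemma}\label{lem:sampler}
For all $n$ and $b\ge3$ there are permutations $\pi_1,\dots,\pi_b$ of $[n]$ such that, for $u$ uniform on $[n]$ and all vectors $y_1,\dots,y_n$ with sum zero,
\[
\E\Big\|\frac1b\sum_{l=1}^by_{\pi_l(u)}\Big\|^2\le\frac4b\cdot\frac1n\sum_{i=1}^n\|y_i\|^2.
\]
\end{lemma}

\begin{theorem}\label{thm:upper}
Let $\kappa\ge1$. Algorithm \ref{alg} is $\eps$-accurate and has communication cost at most $T=O(M\kappa^{1/(2^K-1)})$. With Option 1 its seed length is at most $K\log n$. With Option 2 its seed length is at most $K\log n+T\log T$ and its computation cost is also at most $T$.
\end{theorem}

All lower bounds below assume $\kappa\ge2^{27}$, and $c$ denotes the constant $2^{-70}$. We have not tried to optimize these numbers. We begin with two bounds of a familiar type (compare \cite{CEG,WS21}), stated in the present model.

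\begin{proposition}\label{prop:base}
Let $\kappa\ge2^{27}$. Every $\eps$-accurate $(r,T)$-algorithm has $2^rT>n/2$. If $n\ge M$, it also has $T\ge cM$.
\end{proposition}

\subsection{Analysis of a Single Random Index}
For $K=1$, Theorem \ref{thm:upper} loses a factor $\kappa$. No sampling rule avoids this loss until the seed is almost twice as long.

\begin{theorem}\label{thm:one}
Let $\kappa\ge2^{27}$ and $n\ge M$. If an $(r,T)$-algorithm is $\eps$-accurate and
\[
r\le2\log n-3\log T-16,
\]
then $T\ge c\,\kappa M$.
\end{theorem}

\begin{corollary}\label{cor:one}
Let $\kappa\ge2^{27}$, $1\le\alpha<2$ and $n^{2-\alpha}\ge2^{16}(\kappa M)^3$. The least communication cost of an $\eps$-accurate algorithm with seed length $\alpha\log n$ is
\[
\Theta\Big(\frac{L^2D^4}{\eps^2}+\frac{L\H D^4}{\eps^3}\Big).
\]
\end{corollary}

Here is an outline of the proof. A few components reveal the direction of the optimum, each mixed with a noise direction of its own. An algorithm that makes progress by using component $i$ also moves along the noise direction of $i$. Component $j$ penalizes this movement unless some seed reads both $i$ and $j$, so the algorithm never sees the penalty. For the penalty to matter, few seeds may read any given informative component. We therefore make each component informative with a probability that decreases with its chance of being read. These chances depend on the instance, and Brouwer's theorem supplies a consistent choice.

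\subsection{Analysis of Longer Seeds}
The general bound involves the number of bits $\ell$ by which the seed falls short of $(K+1)\log(n/T)$.

\begin{theorem}\label{thm:many}
Let $\kappa\ge2^{27}$, $n\ge M$, and let $K\ge1$ be an integer. If an $(r,T)$-algorithm is $\eps$-accurate and $\ell:=(K+1)\log(n/T)-r$ is positive, then
\[
T^2\ \ge\ c\,\kappa M\,\big(T\wedge\ell^{1/5}\big)^{2^{1-K}}.
\]
\end{theorem}

In the hard instance the first penalties are visible. Correcting them leaves a smaller trace, which is indexed by pairs of components and is penalized in turn. The construction continues along a tree of depth $K+1$, whose last level is hidden from the algorithm.

Theorem \ref{thm:many} is strongest for costs that do not depend on $n$, which is the regime that SCSG was designed for. Let $T_\alpha$ be the least $T$ such that an $\eps$-accurate $(\alpha\log n,T)$-algorithm exists for every sufficiently large $n$.

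\begin{corollary}\label{cor:stair}
Let $\kappa\ge2^{27}$. Then $T_\alpha=\infty$ for $\alpha<1$. For $K=\lfloor\alpha\rfloor\ge1$,
\[
c\Big(M\vee(\kappa M)^{2^{K-1}/(2^K-1)}\Big)\ \le\ T_\alpha\ \le\ O\big(M\kappa^{1/(2^K-1)}\big).
\]
In particular, if $\H=O(L\eps)$, then $T_\alpha=\Theta(\kappa^{1+1/(2^K-1)})$ uniformly in $\alpha$. For non-integer $\alpha$ the same bounds hold for the computation cost.
\end{corollary}

When $n$ is only polynomial in $\kappa$, the theorem still shows that $O(\log n)$ bits cannot give the optimal cost for small $\H$.

\begin{corollary}\label{cor:anyn}
Fix $C_0\ge2$. Let $\kappa\ge2^{27}$, $\H\le L\eps$ and $T=\lceil C_0\kappa\rceil\le\sqrt n$. Every $\eps$-accurate $(r,T)$-algorithm has
\[
r\ge\tfrac12\big(\log\log(\kappa\wedge\log n)-O(1)\big)\log n,
\]
where the $O(1)$ term depends only on $C_0$.
\end{corollary}

\section{The Role of $\H(f)$}\label{sec:H}
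Algorithm \ref{alg} pays for the variance at the optimum in every stage. An anchor gradient, as in SCSG, pays for it once. Its sampling error becomes a fixed linear perturbation of $f$, and later stages see only the variance of gradient differences.

\begin{proposition}\label{prop:anchor}
Let $\kappa\ge1$, and let $y$ be a random point with $\E f(y)-f^*\le\Delta$, where $\Delta\ge\eps$ is known. For any $J\ge1$, a point with expected error at most $\eps$ can be computed from $y$ with $J+1$ further random indices and communication cost $O\big(M+(\Delta/\eps)\,\kappa^{1+1/(2^J-1)}\big)$.
\end{proposition}

Define
\begin{equation}\label{eq:Lambda}
\rho=\frac M\kappa=1+\frac{\H}{L\eps},\qquad\Lambda=\frac{\log(2M)}{\log(2\rho)}=1+\frac{\log\kappa}{\log(2\rho)}.
\end{equation}

\begin{corollary}\label{cor:few}
Let $\kappa\ge1$. For every $n$, two random indices suffice for communication cost $O(M+\kappa^3)$, and at most $2\log\Lambda+5$ random indices suffice for communication cost $O(M)$.
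\end{corollary}

Thus, when $M\ge\kappa^3$ and $n$ is polynomially large, the second random index is worth a full factor $\kappa$ and further ones are worth only a constant. In general the count in Corollary \ref{cor:few} has the right order.

\begin{corollary}\label{cor:kstar}
Let $\kappa\ge2^{27}$, fix a sufficiently large constant $C_0$, and let $K^*$ be the least integer $K$ with $T_K\le C_0M$. Then $K^*\ge1$ and
\[
\log\Lambda-O(1)\ \le\ K^*\ \le\ 2\log\Lambda+5,
\]
where the $O(1)$ term depends only on $C_0$.
\end{corollary}

If $L$, $D$ and $\H>0$ are fixed and $\eps\to0$, then $\Lambda\to2$ and seven indices suffice. If $\H=0$, then $K^*$ is unbounded. So a small $\H(f)$ lowers the optimal cost but raises the number of random bits needed to attain it.

\section{Discussion}\label{sec:disc}
The seed of SCSG can be cut from about $M$ random indices to $O(1+\log\Lambda)$ at the same order of communication cost. For large $n$, no adaptive sampling rule improves this count by more than a constant factor.

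Three gaps remain. First, for $K\ge2$ we obtain the sharp exponent only when $\log n$ is at least a polynomial in $T$. We do not know whether $\ell^{1/5}$ in Theorem \ref{thm:many} can be replaced by $2^{\Omega(\ell)}$. Second, for $K\ge2$ and $\kappa\ll M\ll\kappa^3$ our bounds on $T_\alpha$ do not match in general. Third, our instances have very large dimension, and we say nothing about fixed $d$.

\begin{thebibliography}{99}\small
\bibitem{AB} A. Agarwal and L. Bottou. A lower bound for the optimization of finite sums. \emph{ICML}, 2015.
\bibitem{Ahn} K. Ahn, P. Jain, Z. Ji, S. Kale, P. Netrapalli and G. Shamir. Reproducibility in optimization: theoretical framework and limits. \emph{NeurIPS}, 2022.
\bibitem{ACKL} I. Amir, Y. Carmon, T. Koren and R. Livni. Never go full batch (in stochastic convex optimization). \emph{NeurIPS}, 2021.
\bibitem{BM} B. Barak and M. Mahmoody. Merkle puzzles are optimal. \emph{CRYPTO}, 2009.
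\bibitem{CEG} R. Canetti, G. Even and O. Goldreich. Lower bounds for sampling algorithms for estimating the average. \emph{Information Processing Letters}, 1995.
\bibitem{Feldman} V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. \emph{NIPS}, 2016.
\bibitem{FKT} V. Feldman, T. Koren and K. Talwar. Private stochastic convex optimization: optimal rates in linear time. \emph{STOC}, 2020.
\bibitem{GW} O. Goldreich and A. Wigderson. Tiny families of functions with random properties. \emph{Random Structures and Algorithms}, 1997.
\bibitem{GIPS} S. Goldwasser, R. Impagliazzo, T. Pitassi and R. Santhanam. On the pseudo-deterministic query complexity of NP search problems. \emph{CCC}, 2021.
\bibitem{JKSW} Y. Jin, I. Karmarkar, A. Sidford and J. Wang. Reusing samples in variance reduction. arXiv:2509.02526, 2025.
\bibitem{JZ} R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. \emph{NIPS}, 2013.
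\bibitem{LJ} L. Lei and M. I. Jordan. Less than a single pass: stochastically controlled stochastic gradient. arXiv:1609.03261, 2016.
\bibitem{MSS} A. Marcus, D. Spielman and N. Srivastava. Interlacing families IV: bipartite Ramanujan graphs of all sizes. \emph{FOCS}, 2015. arXiv:1505.08010.
\bibitem{Nes} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{SZ} M. Saks and S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. \emph{JCSS}, 1999.
\bibitem{SJM} C. Song, Y. Jiang and Y. Ma. Variance reduction via accelerated dual averaging for finite-sum optimization. \emph{NeurIPS}, 2020.
\bibitem{WS16} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NIPS}, 2016.
\bibitem{WS21} B. Woodworth and N. Srebro. An even more optimal stochastic optimization algorithm: minibatching and interpolation learning. arXiv:2106.02720, 2021.
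\end{thebibliography}

\appendix
\section{Lemmas}
A convex $L$-smooth function $g$ satisfies \cite[Theorem 2.1.5]{Nes}
\begin{align}
\|\nabla g(x)-\nabla g(y)\|^2&\le2L\big(g(x)-g(y)-\la\nabla g(y),x-y\ra\big),\label{eq:co1}\\
\|\nabla g(x)-\nabla g(y)\|^2&\le L\la\nabla g(x)-\nabla g(y),x-y\ra.\label{eq:co2}
\end{align}
Let $V(x)=\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2$. Averaging \eqref{eq:co1} over the components gives
\begin{equation}\label{eq:var}
\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(x^*)\|^2\le2L(f(x)-f^*),\qquad V(x)\le2\H(f)+4L(f(x)-f^*).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:sampler}]
By \cite[Theorem 1.1]{MSS}, for all $n$ and $b\ge3$ there are $b$ permutation matrices of size $n$ whose sum has operator norm at most $2\sqrt{b-1}$ on the vectors with sum zero. Apply this to each coordinate of $(y_i)_i$.
\end{proof}

The next lemma makes distant queries uninformative.

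\begin{lemma}\label{lem:max}
Let $G\ge2$, and let $u$ be convex and $7$-smooth with $|u(0)|\le\frac12$ and $\|\nabla u(0)\|\le G$. Put $q(x)=5\|x\|^2-11G^2$ and
\[
\bar u(x)=\max_{0\le\theta\le1}\big\{(1-\theta)u(x)+\theta q(x)+G^2\theta(1-\theta)\big\}.
\]
Then $\bar u\ge u$, and $\bar u$ is convex and $2^{14}$-smooth. It equals $u$ for $\|x\|\le G$ and equals $q$ for $\|x\|\ge4G$.
\end{lemma}
\begin{proof}
Convexity and $\bar u\ge u$ are clear. The maximizer $\theta(x)$ is the projection of $\frac12+\frac{q(x)-u(x)}{2G^2}$ onto $[0,1]$. Since $|u(x)|\le G^2+4\|x\|^2$, we have $\theta=0$ for $\|x\|\le G$ and $\theta=1$ for $\|x\|\ge4G$. The gradient is $(1-\theta)\nabla u+\theta\nabla q$. On the ball of radius $4G$ we have $\|\nabla q-\nabla u\|\le69G$, so the gradient is Lipschitz there with constant $10+69^2/2<2^{14}$. Outside the ball it is $10x$.
\end{proof}

\section{One-Stage Analysis}
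\begin{lemma}\label{lem:stage}
Consider a stage of Algorithm \ref{alg} with center $x$, parameter $\lambda\le L$ and batch size $b\ge3$. Let $p$ minimize $f+\frac\lambda2\|\cdot-x\|^2$. Under either option,
\[
\E\|z_b-p\|^2\le\frac{16L\lambda\|x-p\|^2+24V(p)}{\lambda^2b}.
\]
\end{lemma}
\begin{proof}
Let $g_i=f_i+\frac\lambda2\|\cdot-x\|^2$, which is $2L$-smooth. Condition on $\I$. Put $e=\nabla g_\I(p)$, let $s^2$ be the average of $\|\nabla g_i(p)\|^2$ over $\I$, and let
\[
\gamma_t=\la\nabla g_\I(z_t)-e,z_t-p\ra\ge\lambda\|z_t-p\|^2.
\]
By \eqref{eq:co2}, under either option the step direction has conditional second moment at most $4L\gamma_t+2s^2$. The stepsize is $\eta_t=2/(\lambda(t+t_0))\le1/(8L)$, where $t_0=16L/\lambda$. Let $a_t=\E\|z_t-p\|^2$. Expanding the square and using $2\|e\|\|z_t-p\|\le\frac\lambda2\|z_t-p\|^2+\frac2\lambda\|e\|^2$, we get
\[
a_{t+1}\le(1-\eta_t\lambda)a_t+2\eta_t\|e\|^2/\lambda+2\eta_t^2s^2.
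\]
Multiply by $(t+t_0)(t+t_0-1)$ and sum over $t<b$:
\[
(b+t_0-1)(b+t_0-2)\,a_b\le t_0^2a_0+\frac{4b(b+t_0-2)\|e\|^2+8bs^2}{\lambda^2}.
\]
Hence $a_b\le t_0a_0/b+4\|e\|^2/\lambda^2+8s^2/(\lambda^2b)$. The vectors $\nabla g_i(p)$ sum to zero. Averaging over the batch therefore gives $\E s^2=V(p)$ and, by Lemma \ref{lem:sampler}, $\E\|e\|^2\le4V(p)/b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For later use we allow the instance to be random and independent of the algorithm's draws, with $\E\|x^*\|^2\le D^2$ and $\E\H(f)\le\H$.

Since $\delta_K^2\le D^2/(2\kappa)=\eps/(2L)$, there are at most $K$ stages. If stage $k$ is run, then $\lambda_k\le L$ and $8^{k-1}<2\kappa$. The latter gives $12288\cdot2^{-k}\omega M\ge3$, so $b_k\ge3$ and $\sum_kb_k=O(\omega M)$. The claims on cost and seed length follow.

Let $p_0=x^*$, and let $p_k$ minimize $f+\frac{\lambda_k}2\|\cdot-x_{k-1}\|^2$. We show by induction that $\E\|x_k-p_k\|^2\le\delta_k^2$. This holds for $k=0$. If it holds for all stages before $k$, then comparing $p_k$ with $p_{k-1}$ and iterating gives
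\[
\E\Big[f(p_k)-f^*+\frac{\lambda_k}2\|p_k-x_{k-1}\|^2\Big]\le\E f(p_{k-1})-f^*+2^{-k-2}\eps\le\frac\eps4.
\]
By \eqref{eq:var}, $\E V(p_k)\le2\H+L\eps$. Since $\H+L\eps=M\eps^2/D^2$, Lemma \ref{lem:stage} yields
\[
\E\|x_k-p_k\|^2\le\frac{48(\H+L\eps)}{\lambda_k^2b_k}\le\frac{8^{k-2}\delta_{k-1}^4}{\omega D^2}=\delta_k^2.
\]
Finally, smoothness and $\|\nabla f(p_k)\|^2\le2L(f(p_k)-f^*)$ give
\[
f(x_k)-f^*\le2(f(p_k)-f^*)+L\|x_k-p_k\|^2.
\]
At the last stage the right side has expectation at most $\eps$.
\end{proof}

\section{The Hard Instances}\label{app:inst}
In this appendix and the next, $\kappa\ge2^{27}$, $n\ge M$, $1\le T\le n$ and $K\ge1$. Rescaling the variable and the objective preserves $\kappa$ and $N$, so we take $D=1$, $L=2^{14}$ and $\eps=2^{14}/\kappa$. Define
\begin{equation}\label{eq:m}
m_0=\frac{2^{31}T}{M},\qquad m_1=\frac{2^{66}T^2}{\kappa M},\qquad m_{k+1}=16m_k^2\ \ (k\ge1),\qquad p_k=\frac{m_k}{16T}.
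\end{equation}
From here on $p_k$ denotes these numbers. Note that $m_1\ge16m_0^2$ and $np_0\ge2^{27}$.

\subsection{Trees, Explorers and Traps}
A \emph{word} is a sequence of at most $K+1$ letters from $[n]$. Its length is $|a|$, and its children are the words $aj$ with $j\in[n]$. A \emph{tree} $\A$ is a set of words that contains the empty word $\emptyset$ and is closed under prefixes. For $S\subseteq[n]$, let $\A[S]$ be the tree of words of $\A$ whose letters all lie in $S$.

An \emph{explorer} has at most $2^r$ seeds and picks $T$ distinct indices one at a time. Each pick is a function of the seed, the earlier picks, and $\A[S']$, where $S'$ is the set of earlier picks. We say that $\A$ \emph{traps} a seed whose final set is $S$ if:
\begin{enumerate}
\item[(T1)] $\A[S]$ contains no word of length $K+1$;
\item[(T2)] each $a\in\A[S]$ of length $k\le K$ has at most $m_k$ children in $\A[S]$ and at least $np_k/4$ children in $\A\setminus\A[S]$;
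\item[(T3)] $\emptyset$ has at most $2np_0$ children in $\A$.
\end{enumerate}

\begin{theorem}\label{thm:red}
For every $(r,T)$-algorithm there is an explorer with the following property. If some tree traps at least half of its seeds, then the algorithm is not $\eps$-accurate.
\end{theorem}

The rest of this appendix proves Theorem \ref{thm:red}.

\subsection{Construction}
Let $E$ be a Euclidean space with orthonormal basis $\{w_a:1\le|a|\le K+1\}\cup\{v_a:|a|\le K\}$. Write $v=v_\emptyset$ and $w_\emptyset=0$, and set
\[
g_{aj}=w_{aj}+w_a+v_a\qquad(|a|\le K,\ j\in[n]).
\]
Let $E(\A)$ be the span of the $g_b$ over the nonempty words $b\in\A$. We distinguish two cases.
\begin{itemize}
\item Case 1, $N\le\kappa$: put $\lambda=\sigma=0$ and $\psi(t)=\frac12(t-1)^2$.
\item Case 2, $N>\kappa$: put $\lambda=2^{13}\eps\le1$, $\sigma=2^{-29}\lambda M$ and $\psi(t)=-\sigma t$.
\end{itemize}
For $\tau\ge0$ and $y\in E$ define
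\[
\Phi_j^\tau(y)=\sum_{a\ne\emptyset:\ aj\in\A}\tfrac12\big(|\la g_{aj},y\ra|-\tau\big)_+^2,\qquad
h_j^\tau(y)=\mathbf 1\{j\in\A\}\,\psi(\la g_j,y\ra)+\Phi_j^\tau(y).
\]
Given a linear isometry $U:E\to\R^d$, put $u_j(x)=h_j^\tau(U^\top x)+\frac\lambda2\|x\|^2$. We write $\Phi^\tau$, $h^\tau$ and $u$ for the averages over $j$.

For fixed $j$ we have $\sum_a\la g_{aj},y\ra^2\le(1+\sqrt2)^2\|y\|^2\le6\|y\|^2$. Thus $\Phi_j^\tau$ and $h_j^\tau$ are $6$-smooth, and $u_j$ satisfies Lemma \ref{lem:max} with $G=2(\sigma\vee1)$. The hard instance is $f_j^\A=\bar u_j$, and it satisfies \textbf{A}1.

There are finitely many trees. By uniform continuity we can fix $\tau>0$, independent of $d$ and $\A$, such that
\begin{equation}\label{eq:tau}
h^\tau(y')\ge h^0(y)-\eps\qquad\text{whenever }\|y\|,\|y'\|\le4G\text{ and }\|y-y'\|\le\tau.
\end{equation}

\begin{lemma}\label{lem:hide}
For every $(r,T)$-algorithm there are $d$, $U$ and an explorer such that the following holds for every tree $\A$ and every seed. If $S$ is the explorer's final set and $\hat x$ is the algorithm's output on $(f_j^\A)_j$, then either $\|\hat x\|>4G$ or $U^\top\hat x$ is within distance $\tau/2$ of $E(\A[S])$.
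\end{lemma}
\begin{proof}
The \emph{local oracle} answers a query $(j,x)$ with the value and gradient of $f_j^{\A[S']}$, where $S'$ consists of $j$ and the indices queried before. We stop the algorithm if it is about to exceed its budgets.

Fix a seed, a tree $\A$, and a sequence $i_1,\dots,i_t$ whose length is at most the query bound. Let $F=E(\A[\{i_1,\dots,i_t\}])$. Let $x$ be the next query point or the output, after the local oracle has answered the first $t$ queries as if they were addressed to $i_1,\dots,i_t$. Then $x$ depends on $U$ only through $U|_F$.

Take $U$ uniformly at random. Given $U|_F$, the restriction of $U$ to the complement of $F$ is a uniform isometry into $(UF)^\perp$. Hence
\[
\E\big[\mathrm{dist}(U^\top x,F)^2\,\mathbf 1\{\|x\|\le4G\}\big]\le\frac{16G^2\dim E}{d-\dim E}.
\]
The number of choices of seed, tree and sequence is bounded independently of $d$. For large $d$ we can therefore fix $U$ so that, for every choice, $\|x\|\le4G$ implies $\mathrm{dist}(U^\top x,F)\le\tau/2$.

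With this $U$, the new indices that the algorithm queries against the local oracle define an explorer. We pad its picks to $T$ if necessary. It remains to check that local and true answers agree. Consider a query $(j,x)$ made after the indices in $S'$. If $\|x\|>4G$, both functions equal $q$ near $x$. Otherwise, the terms missing from the local function belong to words $aj$ in which $a$ has a letter outside $S'$. For these words $g_{aj}\perp E(\A[S'])$, so $|\la g_{aj},U^\top x\ra|\le\sqrt3\,\tau/2<\tau$. The missing terms therefore vanish near $x$.
\end{proof}

\subsection{A Trapped Seed Has Large Error}
\begin{lemma}\label{lem:chain}
If $\A$ traps a seed with final set $S$, then $\Phi^0(y)\ge2^{12}\eps\la v,y\ra^2$ for all $y\in E(\A[S])$.
\end{lemma}
\begin{proof}
Write $y=\sum_b\beta_bg_b$, where $b$ ranges over the nonempty words of $\A[S]$. Let $z_a$ be the sum of $\beta_b$ over the children of $a$ in $\A[S]$. Then $\la v,y\ra=z_\emptyset$. For nonempty $a\in\A[S]$ and $j\notin S$,
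\[
\la g_{aj},y\ra=\la w_a+v_a,y\ra=\beta_a+2z_a.
\]
For $1\le k\le K$, let $X_k$ and $R_k$ be the Euclidean norms of $(\beta_a)$ and $(\beta_a+2z_a)$ over the words of length $k$ in $\A[S]$. By (T2), $\Phi^0(y)\ge p_kR_k^2/8$. Equivalently, $R_k\le s/\sqrt{m_k}$ with $s^2=128\,T\,\Phi^0(y)$.

By (T1), $X_K=R_K$. For $k<K$, (T2) and Cauchy--Schwarz give $X_k\le R_k+2\sqrt{m_k}\,X_{k+1}$. Since $m_{k+1}=16m_k^2$, downward induction gives $X_k\le2s/\sqrt{m_k}$. Therefore
\[
z_\emptyset^2\le m_0X_1^2\le\frac{512\,T\,m_0}{m_1}\,\Phi^0(y)=2^{-26}\kappa\,\Phi^0(y)=\frac{\Phi^0(y)}{2^{12}\eps}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:red}]
Take the explorer of Lemma \ref{lem:hide} and a tree $\A$ that traps at least half of its seeds. We show that the instance satisfies \textbf{A}2, and that for every trapped seed
\begin{equation}\label{eq:gap}
h^0(y)+\tfrac\lambda2\|y\|^2-f^*\ge4\eps\qquad\text{for all }y\in E(\A[S]).
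\end{equation}
By Lemma \ref{lem:max}, a minimizer of $u$ in the unit ball also minimizes $f$, with the same value and the same component gradients. Write $z=\la v,y\ra$.

\emph{Case 1.} Every $u_j$ is nonnegative and vanishes at $x^*=Uv$. So $f^*=0$ and $\H(f)=0$. For $j\notin S$ we have $\la g_j,y\ra=z$. Since $M\le2\kappa$, we have $p_0/8=2^{24}/M\ge2^9\eps$. By (T2) and Lemma \ref{lem:chain},
\[
h^0(y)\ge2^9\eps(1-z)^2+2^{12}\eps z^2\ge4\eps.
\]

\emph{Case 2.} Let $\hat pn$ be the number of words of length one in $\A$. By (T2) and (T3), $\hat p\in[p_0/4,2p_0]$, so $t:=\sigma\hat p/\lambda$ lies in $[\frac1{16},\frac12]$. The linear part of $h^\tau$ is $-\la\lambda tv+\zeta,\cdot\ra$, where $\zeta=\frac\sigma n\sum_{j\in\A}w_j$. This vector is orthogonal to $v$, and $\|\zeta\|^2=\lambda^2t^2/(n\hat p)\le\lambda^2t^2/4$. Completing squares gives, for all $y\in E$ and $\tau'\ge0$,
\begin{equation}\label{eq:sq}
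h^{\tau'}(y)+\tfrac\lambda2\|y\|^2+\tfrac12\lambda t^2\ge\Phi^{\tau'}(y)+\tfrac\lambda2(z-t)^2-\tfrac18\lambda t^2.
\end{equation}
The minimizer of $u$ satisfies $\|x^*\|\le\|\nabla u(0)\|/\lambda\le\frac32t\le1$. Also $f^*\le u(tUv)=-\frac12\lambda t^2$. Applying \eqref{eq:sq} at $U^\top x^*$ therefore gives $\Phi^\tau(U^\top x^*)\le\lambda t^2/8$.

The number $\H(f)$ is a variance, so the common term $\lambda x^*$ may be dropped from the gradients when bounding it. With $\|\nabla\Phi_j^\tau\|^2\le12\,\Phi_j^\tau$ we obtain
\[
\H(f)\le4\sigma^2\hat p+3\lambda t^2\le2\sigma\lambda+\lambda=\tfrac14M\eps^2+\tfrac12\kappa\eps^2\le N\eps^2=\H.
\]
For $y\in E(\A[S])$, Lemma \ref{lem:chain} gives $\Phi^0(y)\ge\frac\lambda2z^2$. The right side of \eqref{eq:sq} with $\tau'=0$ is then at least $\lambda t^2/8\ge4\eps$. This proves \eqref{eq:gap}.

Now let $\hat x$ be the output of a trapped seed. If $\|\hat x\|>4G$, then $f(\hat x)\ge69G^2$, while $f^*\le\frac12$. Otherwise let $y$ be the projection of $U^\top\hat x$ onto $E(\A[S])$, so that $\|y\|\le\|\hat x\|$. Since $f\ge u$, Lemma \ref{lem:hide}, \eqref{eq:tau} and \eqref{eq:gap} give $f(\hat x)-f^*\ge3\eps$. In both situations the error is at least $3\eps$, so the expected error is at least $3\eps/2$.
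\end{proof}

\section{Finding a Trap}
\subsection{Analysis for a Single Random Index}
\begin{lemma}\label{lem:brouwer}
Let $K=1$, $m_0\ge1$, $m_1\le T$ and $2^r\le2^{-16}n^2/T^3$. For every explorer, some tree traps at least half of the seeds.
\end{lemma}
\begin{proof}
For $P\subseteq[n]$, let $S_s(P)$ be the final set of seed $s$ on the tree whose only nonempty words are the letters in $P$. For $\chi\in[0,p_0]^n$, let $P$ contain each $i$ independently with probability $\chi_i$. Put $q_i(\chi)=\Pr(i\in S_s(P))$, with $s$ uniform. Each $q_i$ is a polynomial in $\chi$, and $\sum_iq_i=T$.

Let $\theta=2T/n$. By Brouwer's theorem there is a $\chi$ with
\[
\chi_i=p_0\cdot\Big(0\vee\big(2-q_i(\chi)/\theta\big)\wedge1\Big)\qquad\text{for all }i.
\]
Fix this $\chi$ and let $Z=\{i:\chi_i>0\}$. Then $q_i<2\theta$ on $Z$. Moreover $\chi_i<p_0$ forces $q_i>\theta$, which happens for at most $n/2$ indices.

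\emph{Two seeds rarely meet in $Z$.} Let $s,s'$ be independent seeds and let $P'$ be an independent copy of $P$. Let $P''$ agree with $P$ on $S_s(P)$ and with $P'$ elsewhere. Given the seeds, $P''$ has the law of $P$, and $S_s(P'')=S_s(P)$. The sets $P''$ and $P'$ differ only inside $S_s(P)\cap Z$. So the runs of $s'$ on them coincide until $s'$ first picks an index of that set. Hence
\[
\Pr\big(S_s(P)\cap S_{s'}(P)\cap Z\ne\emptyset\big)=\Pr\big(S_s(P)\cap S_{s'}(P')\cap Z\ne\emptyset\big)\le\sum_{i\in Z}q_i^2\le\frac{4T^2}n.
\]

\emph{Choice of $P$.} Call $s$ good for $P$ if the following three conditions hold.
\begin{enumerate}
\item[(a)] At most a fraction $32T^2/n$ of the seeds $s'$ have $S_s(P)\cap S_{s'}(P)\cap P\ne\emptyset$.
\item[(b)] $|S_s(P)\cap P|\le m_0$.
\item[(c)] $np_0/3\le|P|\le2np_0$.
\end{enumerate}
By Markov's inequality, (a) fails with probability at most $1/8$. Each new pick lies in $P$ with conditional probability at most $p_0$, so (b) fails with probability at most $1/16$. Since $\E|P|\in[np_0/2,np_0]$, Chebyshev's inequality shows that (c) fails with probability at most $36/(np_0)$. We can thus fix $P$ for which at least half of the seeds are good.

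\emph{The tree.} Let $\A$ consist of $\emptyset$, the letters in $P$, and the words $ij$ such that $i\in P$ and no set $S_{s'}(P)$ contains both $i$ and $j$. By induction on the picks, no seed ever sees a word of length two. So every seed $s$ has final set $S_s(P)$ on $\A$, and (T1) holds.

Let $s$ be good. Condition (c) gives (T3). The assumption on $r$ implies $n\ge256T$, so the root has at least $np_0/3-m_0\ge np_0/4$ children outside $S_s(P)$. For $i\in S_s(P)\cap P$, condition (a) shows that the seeds which pick $i$ together pick at most $T\cdot2^r\cdot32T^2/n\le n/2$ indices. So $i$ has at least $n/2\ge np_1/4$ children, none of them in $\A[S_s(P)]$. Together with (b), this gives (T2).
\end{proof}

\subsection{Analysis for Longer Seeds}
We now start from a sparse random tree and cut the words that too many runs could reach. The cuts depend on the whole tree, so they might tell a run where the remaining words are. We rule this out by showing that a run can predict every cut it meets from what it has already seen.

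\begin{lemma}\label{lem:prune}
Let $m_0\ge1$, $m_K\le T$ and $\ell=(K+1)\log(n/T)-r\ge m_K^5$. For every explorer, some tree traps at least half of the seeds.
\end{lemma}
\begin{proof}
Put $B=m_K^2/8$ and $\Gamma=64B^2=m_K^4$. By induction, $m_k\ge16^k$ and $m_0\cdots m_{k-1}\le m_k/16$ for $k\ge1$. Consequently $B\ge32$, $K+1\le m_K/8$, and
\begin{equation}\label{eq:B}
\sum_{k=0}^Km_0\cdots m_k\le B,\qquad\ell\ge4B+(K+1)(\Gamma+7),\qquad\log\frac nT\ge8m_K^4.
\end{equation}
For a nonempty word $b$ write $p(b)=p_{|b|-1}\le1/16$. Attach to $b$ a coin $\xi_b\sim\mathrm{Bernoulli}(p(b))$ and a variable $Y_b$ uniform on $[0,\Gamma]$. All of these are independent.

\emph{Step 1: scripts.} We unfold a run of the explorer while maintaining a known tree $\Kn$, initially $\{\emptyset\}$. The explorer makes each pick on the basis of $\Kn$. After a pick, we repeatedly examine the lexicographically first unexamined word $aj$ such that $a\in\Kn$ and $j$ has been picked, until none is left. An examination results in a \emph{miss} or a \emph{hit}. A hit receives a verdict, \emph{keep} or \emph{cut}, and a kept word joins $\Kn$. The run \emph{aborts} at once if a word of length $k$ gets more than $m_k$ hits among its children.

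A \emph{script} is a seed together with a sequence of results and verdicts that completes the run without aborting. The set of scripts depends only on the explorer. By \eqref{eq:B}, a script has at most $B$ hits, and the sum of $p(b)$ over its examined words is at most $B/16$.

\emph{Step 2: popularity.} Give a script the random weight $\prod_{b\text{ hit}}(\xi_b+p(b))$. Let $\pop(b)$ be the total weight of the scripts in which $b$ is a hit, and let $\pop(\emptyset)$ be the total weight of all scripts. A script that hits $aj$ also hits $a$, unless $a=\emptyset$. Therefore
\begin{equation}\label{eq:flow}
\sum_j\pop(aj)\le m_{|a|}\,\pop(a).
\end{equation}
To bound the total weight, suppose that the results were read from the coins and the verdicts from fair bits. Given its seed, a script would then occur with probability at least
\[
2^{-B}\prod_{\text{hits}}p(b)\prod_{\text{misses}}(1-p(b))\ge2^{-2B}\prod_{\text{hits}}p(b).
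\]
Its expected weight is at most $2^B\prod_{\text{hits}}p(b)$. Summing over scripts gives $\E\,\pop(\emptyset)\le2^{r+3B}$.

\emph{Step 3: the tree.} Let $Q=2^{-\Gamma-7}n/T$ and $\theta_b=Q^{K+1-|b|}2^{-Y_b}$. The \emph{true verdict} on $b$ is to keep it if and only if $\pop(b)<\theta_b$. Let $\A$ consist of the words all of whose nonempty prefixes $b$ have $\xi_b=1$ and are kept. Consider two events.
\begin{enumerate}
\item[(E1)] $\pop(\emptyset)\le Q^{K+1}$.
\item[(E2)] For each word $a$ of length $k\le K$ whose nonempty prefixes all have coin $1$, the sum $\sum_j\xi_{aj}$ lies in $[np_k/2,2np_k]$.
\end{enumerate}
By \eqref{eq:B}, $Q^{K+1}\ge2^{r+4B}$, so (E1) fails with probability at most $2^{-B}$. The expected number of words of length $k$ considered in (E2) is at most $(np_k)^k$. By the Chernoff bound, (E2) fails with probability at most $\sum_{k\le K}2(np_k)^ke^{-np_k/8}$. This is less than $1/100$, because $np_k\ge n/(16T)\ge2^{100K}$.

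Assume (E1) and (E2), and let $a\in\A$ have length $k\le K$. Then $\pop(a)\le Q^{K+1-k}$, while each cut child has popularity at least $Q^{K-k}2^{-\Gamma}$. By \eqref{eq:flow}, at most $m_kQ2^\Gamma=np_k/8$ children are cut. Hence
\begin{equation}\label{eq:kids}
a\text{ has at least }3np_k/8\text{ children in }\A.
\end{equation}

\emph{Step 4: the predicted run.} Fix a seed. In the \emph{predicted run}, the result of examining $b$ is read from $\xi_b$, and a hit is kept if and only if $\widehat\pop(b)<\theta_b$. Here $\widehat\pop(b)$ is obtained from $\pop(b)$ by replacing each coin $\xi_{b'}$ not yet examined by its mean $p(b')$. This run looks only at the coins it examines and at the $Y_b$ of its hits. Given its history, all the other variables keep their product law.

In particular, the number of hits among the children of a newly kept word of length $k$ is dominated by a $\mathrm{Binomial}(T,p_k)$ variable, whose mean is $m_k/16$. The same holds at the root. We use Markov's inequality at the root and the Chernoff bound elsewhere. The predicted run aborts with probability at most
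\[
\frac1{16}+\sum_{k\ge1}\frac{m_k}{16}\Big(\frac e{16}\Big)^{m_k}\le\frac18.
\]

Next consider a verdict on $b$, and condition on the history just before $Y_b$ is read. Since $\pop(b)$ is multilinear in the coins, its conditional mean is $\widehat\pop(b)$. So $\pop(b)\le2^B\widehat\pop(b)$ except with probability $2^{-B}$. In the other direction, $\xi_{b'}+p(b')$ is always at least half of its mean, and a script has at most $B$ hits. So $\pop(b)\ge2^{-B}\widehat\pop(b)$ always.

When both bounds hold, either both quantities are zero or their logarithms differ by at most $B$. The variable $\log\theta_b$ is independent of both and uniform on an interval of length $\Gamma$. The predicted verdict therefore differs from the true one with conditional probability at most $2^{-B}+B/\Gamma$. There are at most $B$ verdicts, so some verdict differs with probability at most $B2^{-B}+B^2/\Gamma\le1/32$.

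\emph{Step 5: conclusion.} With probability more than $1/2$, (E1) and (E2) hold, the predicted run does not abort, and all its verdicts are true. In that case $\Kn=\A[S']$ once each pick has been processed, where $S'$ is the set of picks so far. The predicted run is then the actual run on $\A$.

This run is also a script whose hits all have coin $1$, so its weight is at least $1$. Each of its hits $b$ of length $K+1$ therefore has $\pop(b)\ge1\ge\theta_b$ and is cut. This gives (T1). Condition (T2) follows from the absence of an abort, from \eqref{eq:kids}, and from $m_k\le np_k/8$. Condition (T3) follows from (E2).

Every seed is thus trapped with probability at least $1/2$. Hence some realization of $\A$ traps at least half of the seeds.
\end{proof}

\subsection{Proofs of the Lower Bounds in Section \ref{sec:ana}}
\begin{proof}[Proof of Proposition \ref{prop:base}]
Suppose $2^rT\le n/2$, and take $d>2^r$. Run every seed on the zero instance, and choose a unit vector $v$ orthogonal to all outputs. Replace each component that no seed has queried by $\frac L2(\la v,x\ra-D)^2$. The instance is admissible and the runs are unchanged. Every output has error at least $LD^2/4>\eps$.

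For the second claim, suppose $m_0<1$, so that $T<M\le n$, and take $K=1$. Let $\A$ contain each single letter independently with probability $p_0$, and no longer word. A given seed of any explorer picks a letter of $\A$ with probability at most $Tp_0<1/16$. The number of letters lies in $[np_0/2,2np_0]$ with probability at least $1-4/(np_0)$. So some tree traps half of the seeds. By Theorem \ref{thm:red}, an $\eps$-accurate algorithm must have $m_0\ge1$, that is, $T\ge2^{-31}M$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:one} and \ref{thm:many}]
The hypotheses of either theorem imply $T<n$, and we have just seen that $m_0\ge1$. For Theorem \ref{thm:one}, Lemma \ref{lem:brouwer} and Theorem \ref{thm:red} force $m_1>T$. This says $T>2^{-66}\kappa M$. For Theorem \ref{thm:many}, Lemma \ref{lem:prune} and Theorem \ref{thm:red} force $m_K>T\wedge\ell^{1/5}$. The claim follows because, by \eqref{eq:m},
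\[
16m_K=\Big(\frac{2^{70}T^2}{\kappa M}\Big)^{2^{K-1}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:one}, \ref{cor:stair} and \ref{cor:anyn}]
The upper bounds come from Theorem \ref{thm:upper}. For non-integer $\alpha$ and large $n$, the extra $T\log T$ bits of Option 2 fit in the seed.

In Corollary \ref{cor:one}, any $T\le\kappa M$ satisfies the hypothesis of Theorem \ref{thm:one}. So $T\ge c\kappa M$ in all cases.

In Corollary \ref{cor:stair}, the case $\alpha<1$ and the bound $cM$ follow from Proposition \ref{prop:base}. For fixed $T$ and $\alpha<K+1$ we have $\ell\to\infty$ as $n\to\infty$. Theorem \ref{thm:many} then gives $T^{2-2^{1-K}}\ge c\kappa M$, which is the remaining bound.

In Corollary \ref{cor:anyn}, take $K=\lfloor r/\log(n/T)\rfloor+1$, so that $\ell\ge\log(n/T)\ge\frac12\log n$. Theorem \ref{thm:many} gives $(T\wedge\ell^{1/5})^{2^{1-K}}=O(1)$. Hence $K\ge\log\log(\kappa\wedge\log n)-O(1)$. Finally, $r\ge(K-1)\log(n/T)$.
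\end{proof}

\section{Proof of Results in Section \ref{sec:H}}
\begin{proof}[Proof of Proposition \ref{prop:anchor}]
Let $\lambda=\eps/(4D^2)$ and $b=\lceil96(2\H+4L\Delta)D^2/\eps^2\rceil$. Use one random index to draw $\I=\I_b(u)$, and put $e=\nabla f_\I(y)-\nabla f(y)$. By Lemma \ref{lem:sampler} and \eqref{eq:var}, $\E\|e\|^2\le\lambda\eps/6$. Define
\[
F_i(x)=f_i(x)-\la\nabla f_i(y)-\nabla f_\I(y),x\ra+\tfrac\lambda2\|x\|^2.
\]
Their average is $F=f+\la e,\cdot\ra+\frac\lambda2\|\cdot\|^2$. Let $\tilde x$ be its minimizer. We have $F(\tilde x)\le F(x^*)$, as well as
\[
-\la e,x\ra\le\frac{\|e\|^2}{\lambda}+\frac\lambda4\|x\|^2,\qquad\la e,x^*\ra\le\frac{\|e\|^2}{2\lambda}+\frac\lambda2D^2.
\]
Hence, for every $x$,
\begin{equation}\label{eq:pert}
f(x)-f^*+\frac\lambda4\|x\|^2\le F(x)-F(\tilde x)+\Big(\frac{3\|e\|^2}{2\lambda}+\lambda D^2\Big).
\end{equation}
The term in parentheses has expectation at most $\eps/2$. Taking $x=\tilde x$ gives $\E f(\tilde x)-f^*\le\eps/2$ and $\E\|\tilde x\|^2\le8D^2$. By \eqref{eq:var},
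\[
\E\H(F)\le\E\,\frac1n\sum_i\|\nabla f_i(\tilde x)-\nabla f_i(y)\|^2\le2L\eps+4L\Delta\le6L\Delta.
\]
Apply Theorem \ref{thm:upper}, in the form proved for random instances, to $F$. We use $J$ indices and the parameters $(2L,\sqrt8D,6L\Delta,\eps/2)$ in place of $(L,D,\H,\eps)$. A gradient of $F_i$ needs only component $i$, so the cost is $O((\Delta/\eps)\kappa^{1+1/(2^J-1)})$. By \eqref{eq:pert}, the output has expected error at most $\eps$ for $f$. The anchor adds $b=O(N+\kappa\Delta/\eps)$ to the cost.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:few}]
For the first claim use Proposition \ref{prop:anchor} with $y=0$, $\Delta=LD^2$ and $J=1$.

For the second, let $J=\lceil\log(2\Lambda)\rceil$, so that $\kappa^{1/(2^J-1)}\le\sqrt{2\rho}$, and let $\Delta=\rho^{1/4}\eps$. If $\Delta>LD^2$, take $y=0$. Otherwise obtain $y$ from Algorithm \ref{alg} with accuracy $\Delta$ and $J$ indices. This costs
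\[
O\big((N\rho^{-1/2}+\kappa\rho^{-1/4})\sqrt\rho\big)=O(M).
\]
Proposition \ref{prop:anchor} then costs $O(M+\kappa\rho^{3/4})=O(M)$. At most $2J+1\le2\log\Lambda+5$ indices are drawn.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:kstar}]
The upper bound is Corollary \ref{cor:few}, and $K^*\ge1$ by Corollary \ref{cor:stair}. Suppose $T_K\le C_0M$, where $C_0\ge2$. Apply Theorem \ref{thm:many} with $T=\lceil C_0M\rceil$ and let $n\to\infty$. This gives $(2M)^{2^{1-K}}\le T^2/(c\kappa M)=O(\rho)$. Taking logarithms, $2^{K-1}=\Omega(\Lambda)$.
\end{proof}

\end{document}
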